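\documentclass[a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Dv}{\mathsf{D}}
\newcommand{\BSC}{\mathsf{BSC}}
\newcommand{\BEC}{\mathsf{BEC}}
\newcommand{\Gch}{\mathsf{G}}
\newcommand{\Id}{\mathsf{Id}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Secret Key Generation with BEC/BSC Sources:\\
An Infinite-Order Transition at the\\ Less-Noisy Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the binary key generation model of Bassi, Piantanida, and Shamai. Bob sees Alice's uniform source through an erasure channel and Eve sees it through a binary symmetric channel (BSC). Alice sends at least one bit per source symbol over a noiseless link, which Eve overhears through a second BSC. Both crossover probabilities lie in $(0,1/2)$. A simple formula gives the secret key capacity while Bob's source is less noisy than Eve's. We show that, when the erasure probability exceeds this boundary by $\delta$, the capacity exceeds the formula by $e^{-\Theta(1/\delta)}$ as $\delta\to0$. For one channel use per source symbol, the best known inner bound must be extended to $\Theta(1/\delta)$ letters to show any excess. We also prove that, beyond the boundary and while Bob's source remains more capable, the excess vanishes as an explicit power of the quality of Eve's channel, up to logarithmic factors. The converses use Fourier interpolation and a joint convexity property of relative entropy under coordinatewise Gaussian noise.
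\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo physical} resources allow Alice and Bob to agree on a key that is hidden from an eavesdropper, Eve. One is a channel on which Eve hears less than Bob~\cite{wyner,ck78}. The other is a source that the three of them observe with different noise~\cite{maurer,ac}. If both are present and there is no separate public link, the channel has two tasks: it carries secret bits, and it reconciles the observations of the legitimate users.

Bassi, Piantanida, and Shamai~\cite{bassi} found the secret key capacity of this model under several less-noisy conditions. They illustrated their two-layer scheme with a binary example, in which Bob observes Alice's source through a binary erasure channel (BEC) and Eve observes it through a binary symmetric channel (BSC). While Bob's source is less noisy than Eve's, one layer is optimal and the capacity is an affine function of the erasure probability. Their numerical results show that higher rates become possible somewhere outside this regime.

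In this work, we ask whether the \emph{capacity} leaves the affine formula exactly at the less-noisy boundary, and how. The bounds of~\cite{bassi} suggest opposite answers for their example. The inner bound stays on the formula for a whole interval past the boundary, whereas the outer bound leaves it at once, at least quadratically (Section~\ref{sec:compare}). We show that neither is tight. The capacity leaves the formula at once, but by an amount smaller than every power of the distance to the boundary.

\subsection{Related Work}

Key generation from sources and an independent wiretap channel was introduced by Khisti \emph{et al.}~\cite{khisti} and Prabhakaran \emph{et al.}~\cite{prabhakaran}, who obtained the capacity under degradedness conditions. These were relaxed to less-noisy conditions in~\cite{bassi}, and Cao and Kang~\cite{cao} solved the case of noiseless public and secure links. The best general inner bound that we know of is the hybrid scheme of Bunin \emph{et al.}~\cite{bunin}, which contains the scheme of~\cite{bassi} when there is one channel use per source symbol.

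The same binary model appears in the work of Villard \emph{et al.}~\cite{villard} on secure source transmission. They showed that sending the source uncoded can outperform a digital scheme. Our coding scheme builds on that idea, with long and weakly correlated parities in place of source bits. The orderings between the BEC and the BSC were determined by Nair~\cite{nair}.

Our converses draw on two lines of work. The first compares binary channels with erasure channels, as in Samorodnitsky~\cite{samorodnitsky} and Polyanskiy and Wu~\cite{pw}. In particular, we use the observation of Roozbehani and Polyanskiy~\cite{rp} that the BSC and the BEC are extremal among symmetric channels with a given $\chi^2$-information. Lemma~\ref{lem:robust} below is a crude conditional version of the entropic form of hypercontractivity~\cite{ag,nairhc}.

The second line concerns entropy under Gaussian noise. It includes the calculus of Bakry and \'Emery~\cite{be}, Costa's concavity theorem~\cite{costa}, and its multivariate extension by Payar\'o and Palomar~\cite{pp}. The latter shows that mutual information is jointly concave in the signal-to-noise ratios, a property that can fail for other channels~\cite{km}. Applied directly to relative entropy, it gives convexity only up to a term proportional to the dimension. That term is much larger than the effect studied here, and Theorem~\ref{th:convex} avoids it.

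\subsection{Contributions and Organization of the Paper}

Our main result (Theorem~\ref{th:main}) concerns the BEC/BSC model with at least one channel use per source symbol and with Eve's crossover probabilities in $(0,1/2)$. At a small distance $\delta$ past the less-noisy boundary, the capacity exceeds the one-layer formula by $e^{-\Theta(1/\delta)}$. We give explicit upper and lower constants in the exponent. They do not coincide, but their ratio tends to one as Eve's channel becomes very noisy.

Theorem~\ref{th:weak} fixes the sources and lets Eve's channel become very noisy. For binary symmetric sources in which Bob is more capable and Eve has the larger $\chi^2$-information, the excess obeys a power law, and we find its exponent exactly. In addition, we determine the capacity of the BEC/BSC model for erasure probabilities close to one (Proposition~\ref{prop:useless}). We also show that no fixed number of letters makes the bound of~\cite{bunin} tight for this model (Proposition~\ref{prop:letters}).

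Section~\ref{sec:prelim} describes the model and two basic lemmas. Section~\ref{sec:main} states the results, and Section~\ref{sec:compare} compares them with earlier bounds. Theorems~\ref{th:main} and~\ref{th:weak} are proved in Section~\ref{sec:proof}, and Section~\ref{sec:summary} lists what remains open.

\subsection*{Notation and Conventions}

Logarithms are natural and bits take the values $\pm1$. The binary entropy function is $h$, and $D(\cdot\|\cdot)$ is relative entropy. The relative entropy between a bit of mean $x$ and a uniform bit is
\begin{equation}\label{eq:phi}
\phi(x)\triangleq\ln2-h\Big(\frac{1-x}{2}\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\,.
\end{equation}
This function is convex, and the series gives, for $|x|\le1$,
\begin{equation}\label{eq:phibounds}
\frac{x^2}{2}\le\phi(x)\le\min\Big\{x^2\ln2,\ \frac{x^2+x^4}{2}\Big\}\,.
\end{equation}
Let $B$ and $E$ be outputs of channels with input $A$. We call $B$ \emph{more capable} than $E$ if $I(A;B)\ge I(A;E)$ for every input law. We call it \emph{less noisy} if $I(U;B)\ge I(U;E)$ for every Markov chain $U-A-(B,E)$.

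\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definition}

Feed a uniform bit to a channel $W$, and let $M$ be the conditional mean of the bit given the output. We call $M$ the \emph{soft bit} of $W$. The channel is \emph{binary-input symmetric} (BMS) if $M$ and $-M$ have the same law. Its $\chi^2$-information is
\begin{equation*}
\chi(W)\triangleq\bE[M^2]\,.
\end{equation*}
We index channels by this quantity. Thus $\BSC_x$ has crossover probability $(1-\sqrt x)/2$, and $\BEC_x$ has erasure probability $1-x$. The noiseless channel is $\Id$.

Alice observes i.i.d.\ uniform bits $A^n$. Bob and Eve observe the outputs $B^n$ and $E^n$ of memoryless BMS channels $W_B$ and $W_E$ with input $A^n$ and finite output alphabets. From $A^n$ and local randomness, Alice computes a key $K\in\{1,\dots,\lceil e^{nR}\rceil\}$ and a string of bits $X^m$. Bob receives $X^m$ and estimates the key from $(B^n,X^m)$. Eve receives the output $Z^m$ of a BSC with crossover probability $\zeta$, whose noise is independent of everything else.

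\begin{definition}[Capacity]
The secret key capacity $C$ for $\eta$ channel uses per source symbol is the supremum of the rates $R$ for which there are codes such that $\limsup m/n\le\eta$ and Bob's error probability, $\frac1nI(K;E^nZ^m)$, and $R-\frac1nH(K)$ all vanish as $n\to\infty$.
\end{definition}

We assume $\eta\ge1$ throughout and write
\begin{equation*}
p\triangleq\chi(W_E)\,,\qquad q\triangleq\chi(W_B)\,,\qquad s\triangleq(1-2\zeta)^2\,.
\end{equation*}
In the \emph{BEC/BSC model} of~\cite[Sec.~IV]{bassi}, $W_B$ is a BEC with erasure probability $\beta$ and $W_E$ is a BSC with crossover probability $\epsilon$. Then $q=1-\beta$ and $p=(1-2\epsilon)^2$. Define
\begin{equation*}
\beta_0\triangleq4\epsilon(1-\epsilon)\,,\qquad\beta_1\triangleq h(\epsilon)/\ln2\,.
\end{equation*}
For $0<\epsilon<\frac12$ we have $\beta_0<\beta_1<1$. Bob's source is less noisy than Eve's if and only if $\beta\le\beta_0$, and more capable if and only if $\beta\le\beta_1$~\cite{nair}. The distance past the less-noisy boundary is
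\begin{equation*}
\delta\triangleq\beta-\beta_0=p-q\,.
\end{equation*}

\subsection{The One-Layer Rate}

We need one known coding theorem, namely~\cite[Thm.~2]{bassi} with $U=Q=\emptyset$, $V=A'$, and $T=X$ uniform (see also~\cite{khisti,prabhakaran}). Let $(A',B',E')$ be any finite i.i.d.\ source, and allow $\eta'$ uses of the above channel per symbol. If $H(A'|B')\le\eta'\ln2$, then the capacity is at least
\begin{equation}\label{eq:onelayer}
\eta'h(\zeta)+I(A';B')-I(A';E')\,.
\end{equation}
In particular, $C\ge R_0$, where
\begin{equation*}
R_0\triangleq\eta\,h(\zeta)+I(A;B)-I(A;E)\,.
\end{equation*}
In the BEC/BSC model, $R_0=\eta h(\zeta)+h(\epsilon)-\beta\ln2$, and $C=R_0$ for $\beta\le\beta_0$~\cite[Prop.~3]{bassi}. We study the \emph{excess}
\begin{equation*}
\Delta\triangleq C-R_0\ge0\,.
\end{equation*}

\subsection{Two Basic Lemmas}

Let $O$ be a collection of outputs of BMS channels, each acting on a different bit. Its \emph{reference law} is the law it would have if those bits were i.i.d.\ and uniform. We write $\Dv(O)$ for the relative entropy between the actual law of $O$ and its reference law. For an arbitrary random variable $T$, we write $\Dv(O|T)$ for the average relative entropy between the conditional law of $O$ and the same reference law. Then
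\begin{align*}
\Dv(O_1O_2|T)&=\Dv(O_1|T)+\Dv(O_2|O_1T)\,,\\
\Dv(O|T)&=\Dv(O)+I(O;T)\,,
\end{align*}
and further conditioning can only increase $\Dv$. For a string of bits, $\Dv(S^k|T)=k\ln2-H(S^k|T)$.

The symbol $W(S^k)$ denotes the output of $k$ uses of $W$ with fresh noise. If $(A^n,X^m)$ has law $P$, we set
\begin{equation*}
\Dv_P(W,W')\triangleq\Dv\big(W(A^n),W'(X^m)\big)\,.
\end{equation*}
For BMS channels with soft bits $M$ and $M'$, we write $W\sqsubseteq W'$ if $\bE\phi(xM)\le\bE\phi(xM')$ for all $x\in[0,1]$. The next lemma is essentially known~\cite{pw,rp}.

\begin{lemma}\label{lem:compare}
For BMS channels $W,W'$ and any law of $(S^k,T)$:
\begin{enumerate}
\item[(a)] if $W\sqsubseteq W'$, then $\Dv(W(S^k)|T)\le\Dv(W'(S^k)|T)$;
\item[(b)] $\BSC_{\chi(W)}\sqsubseteq W\sqsubseteq\BEC_{\chi(W)}$;
\item[(c)] $\Dv(W(S^k)|T)\le\chi(W)\,\Dv(S^k|T)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
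If the input has mean $x$, the output of $W$ has density $1+xM$ with respect to its reference law. By symmetry, its relative entropy is $\bE\phi(xM)$. For (a), replace $W$ by $W'$ in one coordinate at a time, and use this formula conditionally on $T$ and the other outputs. Part (b) follows from~\eqref{eq:phi} and $\chi(W)^j\le\bE M^{2j}\le\chi(W)$. For (c), let $O^k=W(S^k)$ and sum over $i$ the inequalities
\begin{align*}
\Dv(O_i|O^{i-1}T)&\le\Dv(O_i|S^{i-1}T)\\
&\le\chi(W)\,\Dv(S_i|S^{i-1}T)\,,
\end{align*}
the second of which follows from (b).
\end{IEEEproof}

In particular, $\Dv_P$ is monotone in each argument for the order $\sqsubseteq$. The second lemma reduces our converses to an inequality between two values of $\Dv_P$.

\begin{lemma}\label{lem:reduce}
Let $B$ be more capable than $E$. For any $(K,X^m)$ generated from $A^n$ and local randomness,
\begin{align}
&I(K;B^nX^m)-I(K;E^nZ^m)\nonumber\\
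&\quad\le n\big[I(A;B)-I(A;E)\big]+m\,h(\zeta)\nonumber\\
&\qquad+\Dv(E^nZ^m)-\Dv(B^nX^m)\,.\label{eq:reduce}
\end{align}
Consequently, $\Delta\le\eta b$ for every $b\ge0$ such that
\begin{equation*}
\Dv_P(W_E,\BSC_s)-\Dv_P(W_B,\Id)\le mb
\end{equation*}
for all $n$, $m$, and all laws $P$ under which $A^n$ is uniform.
\end{lemma}
\begin{IEEEproof}
Let $S=(A^n,X^m)$. We have
\begin{equation*}
I(S;E^nZ^m|K)\le I(S;E^nX^m|K)\le I(S;B^nX^m|K)\,.
\end{equation*}
The last step is the usual tensorization of the more capable order~\cite{kmarton}: replace $E_i$ by $B_i$ for one $i$ at a time, conditionally on $K$ and the other outputs. Both observations are independent of $K$ given $S$. Hence the l.h.s.\ of~\eqref{eq:reduce} is at most $I(S;B^nX^m)-I(S;E^nZ^m)$. By the symmetry of the channels,
\begin{align*}
I(S;B^nX^m)&=nI(A;B)+m\ln2-\Dv(B^nX^m)\,,\\
I(S;E^nZ^m)&=nI(A;E)+m[\ln2-h(\zeta)]-\Dv(E^nZ^m)\,,
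\end{align*}
which proves~\eqref{eq:reduce}. For an achievable rate $R$, Fano's inequality and the secrecy and uniformity conditions show that the l.h.s.\ of~\eqref{eq:reduce} is at least $nR-o(n)$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

We first describe the capacity near the less-noisy boundary, and then for a very noisy channel to Eve. Table~\ref{tab:regimes} summarizes the consequences for the BEC/BSC model.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Erasure probability & Capacity & Reference\\
\hline
$\beta\le\beta_0$ & $R_0$ & \cite{bassi}\\
\hline
$\beta=\beta_0+\delta$, $\delta\downarrow0$ & $R_0+e^{-\Theta(1/\delta)}$ & Theorem~\ref{th:main}\\
\hline
$\beta_0<\beta\le\beta_1$, $s\downarrow0$ & $R_0+s^{\alpha+o(1)}$ & Theorem~\ref{th:weak}\\
\hline
$\beta\ge1-(1-s)(1-\beta_1)$ & $\eta\,h(\zeta)$ & Proposition~\ref{prop:useless}\\
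\hline
\end{tabular}
\vspace{1mm}
\caption{The BEC/BSC model with $0<\epsilon,\zeta<\frac12$ and $\eta\ge1$.\label{tab:regimes}}
\end{table}

\subsection{The Less-Noisy Boundary}

Define, for $0<x\le1$,
\begin{equation*}
\omega(x)\triangleq\sin\frac{\pi x}{2}-1-\ln\sin\frac{\pi x}{2}\,.
\end{equation*}
This is a bijection from $(0,1]$ onto $[0,\infty)$ with $\omega'<0$ on $(0,1)$. Since $\sin(\pi x/2)\ge x$, we have
\begin{equation}\label{eq:omega}
\omega(x)\le\ln(1/x)\,.
\end{equation}

\begin{theorem}\label{th:main}
Consider the BEC/BSC model with fixed $\epsilon,\zeta\in(0,\frac12)$ and $\eta\ge1$. For $\beta\in[0,\beta_1]$, we have $C=R_0$ if and only if $\beta\le\beta_0$. Moreover, with $\beta=\beta_0+\delta$,
\begin{subequations}\label{eq:main}
\begin{align}
\limsup_{\delta\downarrow0}\ \delta\ln\frac1\Delta&\le p\ln\frac1p\cdot\ln\frac1s\,,\label{eq:main-ach}\\
\liminf_{\delta\downarrow0}\ \delta\ln\frac1\Delta&\ge p\ln\frac1p\cdot\omega(s)>0\,.\label{eq:main-conv}
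\end{align}
\end{subequations}
\end{theorem}
\begin{IEEEproof}
Alice spends a few channel uses on noisy parities of $d$ source bits. Whatever a receiver can predict from its own source is wasted on that receiver. The waste is proportional to $q^d$ for Bob and to $sp^d$ for Eve. If $p>q$, Eve's waste is the larger one once $d$ is of order $1/\delta$. The converse shows that no code has a gain of a larger exponential order. The details are in Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{remark}
The excess is positive for small $\delta>0$, and it is $o(\delta^j)$ for every $j$. Hence the capacity is not analytic at $\beta_0$, although it agrees there with an affine function to all orders. This is the sense in which the transition has infinite order.
\end{remark}

\begin{remark}\label{rk:gap}
We do not determine the constant in the exponent. As $s\to0$, we have $\omega(s)=\ln\frac1s-1-\ln\frac\pi2+o(1)$, so the ratio of the two bounds in~\eqref{eq:main} tends to one for every $\epsilon$. As $s\to1$, they are of orders $1-s$ and $(1-s)^4$, respectively.
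\end{remark}

\subsection{Eve Has a Very Noisy Channel}

The next result is not restricted to BEC/BSC sources. For $0<q<p<1$, let
\begin{equation*}
\alpha(p,q)\triangleq\frac{\ln(1/q)}{\ln(p/q)}>1\,.
\end{equation*}

\begin{theorem}\label{th:weak}
Fix $\eta\ge1$ and finite-output BMS channels $W_B,W_E$ such that $B$ is more capable than $E$ and $0<q<p<1$. Let $\alpha=\alpha(p,q)$. There are constants $c_1,c_2>0$ such that, for all sufficiently small $s>0$,
\begin{equation*}
c_1\,\frac{s^\alpha}{\ln(1/s)}\le\Delta\le c_2\,s^\alpha\Big(\ln\frac1s\Big)^{2\alpha}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{remark}
For BEC/BSC sources, the hypothesis is $\beta_0<\beta\le\beta_1$, which is region~C in~\cite[Fig.~3]{bassi}. The rate $R_0$ is analytic in $s$ at $s=0$ by~\eqref{eq:phi}. The exponent of the excess, however, varies continuously across this region. For $\epsilon=0.05$ and $\beta=0.25$, it is $\alpha\approx3.74$.
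\end{remark}

\subsection{A Convexity Inequality}

The following inequality transfers the converse of Theorem~\ref{th:weak} from small $s$ to every $s<1$. Let $\gamma$ be the standard Gaussian law on $\bR^k$.

\begin{theorem}\label{th:convex}
Let $G$ be a random vector with a bounded density with respect to $\gamma$, and let $N\sim\gamma$ be independent of $G$. For $r\in(0,1]^k$, let $\mu_r$ be the law of
\begin{equation*}
\big(\sqrt{r_i}\,G_i+\sqrt{1-r_i}\,N_i\big)_{i=1}^k\,.
\end{equation*}
Then $D(\mu_r\|\gamma)$ is a jointly convex function of the variables $w_i=r_i-1-\ln r_i$ on $[0,\infty)^k$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:convex}.
\end{IEEEproof}

\subsection{Sources That Do Not Help}

If Eve's source is less noisy than Bob's, the sources are useless and $C=\eta h(\zeta)$~\cite[Prop.~2]{bassi}. In contrast with Theorem~\ref{th:main}, this second less-noisy condition is not necessary.

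\begin{proposition}\label{prop:useless}
In the BEC/BSC model with $\epsilon,\zeta\in(0,\frac12)$, we have $C=\eta h(\zeta)$ whenever $1-\beta\le(1-s)(1-\beta_1)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:useless}.
\end{IEEEproof}

\begin{remark}
Eve's source is not less noisy for any $\beta<1$. Indeed, if one input symbol has a small probability $u$, then Bob's mutual information is $qh(u)$ while Eve's is $O(u)$.
\end{remark}

\section{Comparison with Previous Bounds}\label{sec:compare}

In this section, we take the BEC/BSC model with $\eta=1$, $\epsilon,\zeta\in(0,\frac12)$, and $\beta_0<\beta\le\beta_1$.

\subsection{Outer Bound}

Evaluate the outer bound of~\cite[Thm.~1]{bassi} with $T=X$ uniform, $V=A$, and $U=\BSC_{\delta/2}(A)$. By~\eqref{eq:phibounds}, its value is at least
\begin{equation*}
R_0+\phi\big(\sqrt{p\delta/2}\big)-q\,\phi\big(\sqrt{\delta/2}\big)\ge R_0+\delta^2/8\,.
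\end{equation*}
Theorem~\ref{th:main} therefore shows that this bound is loose for all small $\delta>0$. For $\zeta=0$, the same rate is achievable by~\cite[Prop.~1]{bassi}. Thus any amount of noise in Eve's channel turns an excess that is at least quadratic into an exponentially small one.

\subsection{Inner Bounds}

Apply~\cite[Thm.~1]{bunin}, with message rate zero, to blocks of $k$ source symbols and $k$ channel uses. Boldface letters denote such blocks. The resulting rate $R^{(k)}$ is $1/k$ times the maximum of
\begin{multline}\label{eq:bunin}
I(UV;\mathbf{BX})-I(UV;\mathbf{EZ})+I(U;\mathbf{EZ})\\
-\max\big\{I(U;\mathbf{BX}),\,I(U;\mathbf A)\big\}
\end{multline}
over all conditional laws of $(U,V,\mathbf X)$ given $\mathbf A$ such that $I(UV;\mathbf{BX})\ge I(UV;\mathbf A)$. The inner bound of~\cite{bassi} is at most $R^{(1)}$~\cite[Sec.~VI]{bassi}.

\begin{proposition}\label{prop:letters}
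Under the assumptions of this section,
\begin{align*}
R^{(k)}&=R_0&&\text{if }\ k\le\frac{\ln\big(p+(1-p)/s\big)}{\ln(p/q)}\,,\\
R^{(k)}&>R_0&&\text{if }\ k\ge\max\Big\{1+\frac{\ln(1/s)}{\ln(p/q)},\ \frac1q\Big\}\,.
\end{align*}
Hence the least $k$ with $R^{(k)}>R_0$ is $\Theta(1/\delta)$ as $\delta\downarrow0$. For every fixed $k$, we have $R^{(k)}<C$ for all small $\delta>0$.
\end{proposition}
\begin{IEEEproof}
The choice $U=\emptyset$, $V=(\mathbf A,\mathbf X)$, with $\mathbf X$ uniform and independent of $\mathbf A$, gives $R^{(k)}\ge R_0$. By Lemma~\ref{lem:reduce} with $K=(U,V)$, expression~\eqref{eq:bunin} is at most
\begin{equation*}
kR_0+\Dv(\mathbf{EZ}|U)-\max\big\{\Dv(\mathbf{BX}|U),\,\Dv(\mathbf A|U)\big\}\,.
\end{equation*}
Lemma~\ref{lem:compare} gives
\begin{align*}
\Dv(\mathbf{EZ}|U)&\le\Dv(\mathbf E|U)+s\,\Dv(\mathbf X|\mathbf EU)\\
&=(1-s)\,\Dv(\mathbf E|U)+s\,\Dv(\mathbf{EX}|U)\\
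&\le(1-s)p\,\Dv(\mathbf A|U)+s(p/q)^k\,\Dv(\mathbf{BX}|U)\,.
\end{align*}
For the last term, we first replace $W_E$ by $\BEC_p$. We then note that each erasure pattern is at most $(p/q)^k$ times as likely under $\BEC_p$ as under $\BEC_q$. The first condition on $k$ says that the two coefficients add up to at most one, and so $R^{(k)}\le R_0$.

Under the second condition, keep $U=\emptyset$ and $V=(\mathbf A,\mathbf X)$, but replace $X_1$ by the parity~\eqref{eq:parity} below with $d=k$. The constraint holds because $I(V;\mathbf{BX})-I(V;\mathbf A)\ge(kq-1)\ln2$. Expression~\eqref{eq:bunin} equals $kR_0+I(Z_1;\mathbf E)-I(X_1;\mathbf B)$, which exceeds $kR_0$ by~\eqref{eq:gain}. The final claims follow from $\ln(p/q)\sim\delta/p$ and Theorem~\ref{th:main}.
\end{IEEEproof}

For the parameters plotted in~\cite{bassi}, $\epsilon=0.05$ and $\zeta=0.01$, the boundary is $\beta_0=0.19$. Both single-letter inner bounds equal $R_0$ for $0.19<\beta\le0.196$, and the capacity is strictly larger on this whole interval. At the other end, Proposition~\ref{prop:useless} gives $C=h(\zeta)$ for $\beta\ge0.972$.

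\section{Proof of Theorems~\ref{th:main} and~\ref{th:weak}}\label{sec:proof}

A single coding scheme gives the lower bounds on $\Delta$ in both theorems. We then prove a converse that is effective for small $s$, which completes Theorem~\ref{th:weak}. Finally, Theorem~\ref{th:convex} shows that a code with a gain at a given $s$ also has a gain against an eavesdropper with a slightly better source and a much worse channel. This completes Theorem~\ref{th:main}.

\subsection{Coding Scheme}

\begin{proposition}\label{prop:parity}
Let $0<q<p$ and $0<s<1$. If the integer $d$ satisfies $d\ge1+\ln(1/s)/\ln(p/q)$ and $d\,I(A;B)\ge\ln2$, then
\begin{equation*}
\Delta\ge\frac{(p-q)^2q^d}{8d}\,.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
Alice divides her source into blocks of length $d$. For each block, she spends one channel use on
\begin{equation}\label{eq:parity}
X=\Xi\,A_1A_2\cdots A_d\,,
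\end{equation}
where $\Xi$ is a locally generated bit with mean $\kappa=\sqrt{(p-q)/2}$. The bits $X$ and $Z$ are uniform. This step creates the i.i.d.\ source
\begin{equation*}
A'=(A^d,X)\,,\quad B'=(B^d,X)\,,\quad E'=(E^d,Z)\,,
\end{equation*}
and it leaves $\eta'=\eta d-1$ channel uses per block. We have
\begin{equation*}
H(A'|B')\le d\ln2-d\,I(A;B)\le\eta'\ln2\,,
\end{equation*}
so~\eqref{eq:onelayer} applies. By the chain rule,
\begin{align*}
I(A';B')&=d\,I(A;B)+\ln2-I(X;B^d)\,,\\
I(A';E')&=d\,I(A;E)+\ln2-h(\zeta)-I(Z;E^d)\,.
\end{align*}
The key rate per block is thus $dR_0+I(Z;E^d)-I(X;B^d)$.

Let $M_i$ and $M_i'$ be the soft bits of $E_i$ and $B_i$. By~\eqref{eq:phi} and~\eqref{eq:phibounds},
\begin{align*}
I(Z;E^d)&=\bE\phi\big(\kappa\sqrt s\,M_1\cdots M_d\big)\ge\tfrac12\kappa^2sp^d\,,\\
I(X;B^d)&=\bE\phi\big(\kappa M_1'\cdots M_d'\big)\le q^d\phi(\kappa)\\
&\le\tfrac12\kappa^2(1+\kappa^2)q^d\,.
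\end{align*}
The first condition on $d$ gives $sp^d\ge(p/q)q^d\ge(1+2\kappa^2)q^d$. Therefore
\begin{equation}\label{eq:gain}
I(Z;E^d)-I(X;B^d)\ge\tfrac12\kappa^4q^d=\tfrac18(p-q)^2q^d\,,
\end{equation}
and it remains to divide by $d$.
\end{IEEEproof}

We use this proposition with $d=1+\lceil\ln(1/s)/\ln(p/q)\rceil$. This integer tends to infinity in the limits of both theorems, while $I(A;B)$ stays bounded away from zero. The second condition then holds eventually. Since $q^d\ge q^2s^{\alpha(p,q)}$, we obtain
\begin{equation}\label{eq:lower}
\Delta\ge\frac{q^2(p-q)^2}{8d}\,s^{\alpha(p,q)}\,.
\end{equation}

\subsection{Converse for Small $s$}

We need a version of Lemma~\ref{lem:compare}(a) in which the noise is only approximately that of a BSC.

\begin{lemma}\label{lem:robust}
Let $0<x<y\le1$. For any joint law of a finite random variable $T$ and two strings of bits $S^k$ and $\tilde S^k$,
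\begin{equation*}
\Dv(\tilde S^k|T)\le\Dv\big(\BSC_y(S^k)\big|T\big)+\frac{2\ln2}{(1-\sqrt{x/y})^2}\,J\,,
\end{equation*}
where $J=\bE\,D\big(P_{\tilde S^k|S^kT}\,\big\|\,\BSC_x^k(\cdot|S^k)\big)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:robust}.
\end{IEEEproof}

The channels in the next statement may have continuous outputs.

\begin{proposition}\label{prop:fourier}
Let $W_1,W_2,W_3$ be BMS channels with $\chi^2$-informations $p\in(0,1)$, $s\in(0,1]$, and $q\in(0,1]$, respectively. Let $0<q_1<\min\{p,q\}$ and
\begin{equation}\label{eq:lambda}
\lambda\triangleq\tfrac1{128}\big(1-\sqrt{q_1/q}\big)^2\,.
\end{equation}
Then, for every law $P$ of $(A^n,X^m)$ with $A^n$ uniform,
\begin{equation*}
\Dv_P(W_1,W_2)-\Dv_P(W_3,\Id)\le m\,(s/\lambda)^{\alpha(p,q_1)}\,.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
We bound relative entropy by a second moment, interpolate the second moment, and then return to relative entropy. The return is possible because we first remove atypical inputs.

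Take $\ell$ independent copies of the block $(A^n,X^m)$. Condition on the event that their empirical law is within $\ell^{-1/3}$ of $P$ in total variation. Its probability $\pi_\ell$ tends to one as $\ell\to\infty$, with $n$ and $m$ fixed. Let $g$ be the density of the conditioned law with respect to the uniform law on $\{\pm1\}^{\ell n}\times\{\pm1\}^{\ell m}$. Write its Fourier expansion~\cite{odonnell} as
\begin{equation*}
g(a,x)=\sum_{\mathcal I,\mathcal J}\hat g(\mathcal I,\mathcal J)\prod_{i\in\mathcal I}a_i\prod_{j\in\mathcal J}x_j\,,
\end{equation*}
and define, for $y,z>0$,
\begin{equation*}
\Gamma_\ell(y,z)\triangleq\sum_{\mathcal I,\mathcal J}\hat g(\mathcal I,\mathcal J)^2\,y^{|\mathcal I|}z^{|\mathcal J|}\ge1\,.
\end{equation*}
Let $\Psi(y,z)\triangleq\limsup_{\ell}\frac1\ell\ln\Gamma_\ell(y,z)$.

\emph{Step 1: Second moment.}
Pass the two groups of bits through BMS channels with $\chi^2$-informations $y$ and $z$. The density of the outputs with respect to their reference law is the expansion of $g$ with each bit replaced by its soft bit. Under the reference law, the soft bits are independent and centered. The second moment of this density is therefore $\Gamma_\ell(y,z)$. By Jensen's inequality, the relative entropy of the outputs is at most $\ln\Gamma_\ell(y,z)$. Convexity of relative entropy removes the conditioning:
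\begin{equation*}
\ell\,\Dv_P(W_1,W_2)\le\ln\Gamma_\ell(p,s)+(1-\pi_\ell)\,\ell(n+m)\ln2\,.
\end{equation*}
Hence
\begin{equation}\label{eq:step1}
\Dv_P(W_1,W_2)\le\Psi(p,s)\,.
\end{equation}

\emph{Step 2: Interpolation.}
Let $\theta=1/\alpha(p,q_1)\in(0,1)$ and $\sigma=\lambda(s/\lambda)^{1/\theta}$. Then $p=q_1^{1-\theta}$ and $s=\lambda^{1-\theta}\sigma^\theta$. H\"older's inequality gives
\begin{equation}\label{eq:step2}
\Psi(p,s)\le(1-\theta)\,\Psi(q_1,\lambda)+\theta\,\Psi(1,\sigma)\,.
\end{equation}

\emph{Step 3: The point $(1,\sigma)$.}
Let $\bE_a$ and $\bE_x$ denote uniform averages. Since $A^n$ is uniform under $P$, we have $\bE_xg(a,x)\le1/\pi_\ell$ for every $a$. By Parseval's identity, for each $\mathcal J$,
\begin{equation*}
\sum_{\mathcal I}\hat g(\mathcal I,\mathcal J)^2=\bE_a\Big[\Big(\bE_x\,g(a,x)\prod_{j\in\mathcal J}x_j\Big)^2\Big]\le\pi_\ell^{-2}\,.
\end{equation*}
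Thus $\Gamma_\ell(1,\sigma)\le\pi_\ell^{-2}(1+\sigma)^{\ell m}$, and
\begin{equation}\label{eq:step3}
\Psi(1,\sigma)\le m\sigma\,.
\end{equation}

\emph{Step 4: Types at the point $(q_1,\lambda)$.}
Pass each block through $\Lambda=\BSC_{q_1}^n\times\BSC_\lambda^m$. The probability of an $\ell$-tuple of output blocks depends only on its type $\tau$. By Step~1,
\begin{equation*}
\Gamma_\ell(q_1,\lambda)=\sum_\tau\frac{\Pr\{\tau\}^2}{\Pr_0\{\tau\}}\,,
\end{equation*}
where $\Pr_0$ refers to uniform outputs. For a joint law $Q$ of an input block $(A^n,X^m)$ and an output block $(\tilde A^n,\tilde X^m)$, let
\begin{equation*}
J(Q)\triangleq\bE_Q\,D\big(Q_{\tilde A^n\tilde X^m|A^nX^m}\,\big\|\,\Lambda(\cdot|A^nX^m)\big)\,.
\end{equation*}
We use two standard estimates~\cite[Ch.~2]{ckbook}. First, $\Pr_0\{\tau\}\ge e^{-\ell D(\tau\|\mathrm{unif})-o(\ell)}$, uniformly in $\tau$. Second, given the inputs, a joint type $Q$ has probability at most $e^{-\ell J(Q)}$. There are polynomially many joint types, and their input marginals are within $\ell^{-1/3}$ of $P$. Also, $J$ is continuous because $\Lambda$ has no zero entries. By compactness,
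\begin{equation}\label{eq:step4}
\Psi(q_1,\lambda)\le\max_Q\big\{\Dv(\tilde A^n\tilde X^m)-2J(Q)\big\}\,,
\end{equation}
where $Q$ ranges over the joint laws with input marginal $P$.

\emph{Step 5: Return to relative entropy.}
Fix such a $Q$. By the chain rule, $J(Q)=J_A+J_X$, where
\begin{align*}
J_A&=\bE\,D\big(Q_{\tilde A^n|A^nX^m}\,\big\|\,\BSC_{q_1}^n(\cdot|A^n)\big)\,,\\
J_X&=\bE\,D\big(Q_{\tilde X^m|A^nX^m\tilde A^n}\,\big\|\,\BSC_\lambda^m(\cdot|X^m)\big)\,.
\end{align*}
We have
\begin{subequations}\label{eq:three}
\begin{align}
\Dv(\tilde A^n)&\le J_A\,,\label{eq:three-a}\\
\Dv(\tilde X^m|\tilde A^n)&\le64\lambda\,\Dv(X^m|\tilde A^n)+2J_X\,,\label{eq:three-b}\\
\Dv(X^m|\tilde A^n)&\le\Dv(X^m)+\Dv(\tilde A^n|X^m)\nonumber\\
&\le\Dv_P(W_3,\Id)+J_A/(64\lambda)\,,\label{eq:three-c}
\end{align}
\end{subequations}
where
\begin{itemize}
\item \eqref{eq:three-a} is the data processing inequality, since $\BSC_{q_1}(A^n)$ is uniform;
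\item \eqref{eq:three-b} follows from Lemma~\ref{lem:robust} with $(x,y)=(\lambda,64\lambda)$ and $T=\tilde A^n$, and then from Lemma~\ref{lem:compare}(c). The constant in Lemma~\ref{lem:robust} is $2(8/7)^2\ln2<2$, and its term $J$ is at most $J_X$ by convexity; and,
\item \eqref{eq:three-c} follows from the chain rule, Lemma~\ref{lem:robust} with $(x,y)=(q_1,q)$ and $T=X^m$, and $\BSC_q\sqsubseteq W_3$. The constant is at most $1/(64\lambda)$ by~\eqref{eq:lambda}.
\end{itemize}
Combining the three bounds gives
\begin{equation*}
\Dv(\tilde A^n\tilde X^m)\le2J(Q)+64\lambda\,\Dv_P(W_3,\Id)\,.
\end{equation*}
Since $64\lambda\le1$, inequality~\eqref{eq:step4} yields $\Psi(q_1,\lambda)\le\Dv_P(W_3,\Id)$. Together with~\eqref{eq:step1}--\eqref{eq:step3}, this gives
\begin{equation*}
\Dv_P(W_1,W_2)\le\Dv_P(W_3,\Id)+m\sigma\,.
\end{equation*}
The proposition follows from $\sigma\le(s/\lambda)^{\alpha(p,q_1)}$.
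\end{IEEEproof}

\subsection{End of the Proof of Theorem~\ref{th:weak}}

The lower bound is~\eqref{eq:lower}, since $d=O(\ln(1/s))$.

For the upper bound, let $t=\ln(1/s)>1$ and $q_1=q(1-1/t)$. Then $\lambda\ge1/(512t^2)$. The function $\alpha(p,\cdot)$ is smooth and increasing on $(0,p)$, so
\begin{equation*}
\alpha-O(1/t)\le\alpha(p,q_1)\le\alpha\,.
\end{equation*}
Lemma~\ref{lem:reduce} and Proposition~\ref{prop:fourier} give
\begin{equation*}
\Delta\le\eta\,(s/\lambda)^{\alpha(p,q_1)}\le\eta\,e^{O(1)}s^\alpha\,(512t^2)^\alpha\,.
\end{equation*}
This proves Theorem~\ref{th:weak}.\hfill\IEEEQED

\subsection{End of the Proof of Theorem~\ref{th:main}}

If $\beta\le\beta_0$, then $q\ge p$, so $W_E\sqsubseteq W_B$. Since also $\BSC_s\sqsubseteq\Id$, Lemma~\ref{lem:reduce} applies with $b=0$. If $\beta_0<\beta\le\beta_1$, Proposition~\ref{prop:parity} with a large $d$ gives $\Delta>0$.

As $\delta\downarrow0$, we have $\delta\,\alpha(p,q)\to p\ln(1/p)$ and $d=O(1/\delta)$ in~\eqref{eq:lower}. This proves~\eqref{eq:main-ach}.

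It remains to prove~\eqref{eq:main-conv}. For $0<x\le1$, let $\Gch_x$ be the BMS channel
\begin{equation*}
a\ \mapsto\ \sqrt r\,a|N|+\sqrt{1-r}\,N'\,,\qquad r=\sin\frac{\pi x}{2}\,,
\end{equation*}
where $N$ and $N'$ are independent standard Gaussian variables. For a uniform input, $G=a|N|$ is standard Gaussian and the input is its sign. Two conditionally independent copies of $G$ given the output are jointly Gaussian with correlation $r$. The expected product of their signs is $\bE M^2$. Sheppard's formula~\cite{odonnell} therefore gives
\begin{equation*}
\chi(\Gch_x)=\tfrac2\pi\arcsin r=x\,.
\end{equation*}
The channel $\Gch_1$ is equivalent to $\Id$.

Now let the input bits $(A^n,X^m)$ have law $P$, and multiply each by its own independent $|N|$. The resulting vector has density at most $2^{n+m}$ with respect to $\gamma$, and the reference law of the outputs is $\gamma$. By Theorem~\ref{th:convex},
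\begin{equation}\label{eq:jointconvex}
\Dv_P(\Gch_x,\Gch_y)\ \text{ is jointly convex in }\ \big(\omega(x),\omega(y)\big)\,.
\end{equation}

Fix $0<q_1<p<\bar p<1$, and take $\delta$ so small that $q>q_1$ and $\beta\le\beta_1$. Define $L>1$ and $\bar s\in(0,1)$ by
\begin{equation*}
L\triangleq\frac{\omega(q)-\omega(\bar p)}{\omega(q)-\omega(p)}\,,\qquad\omega(\bar s)\triangleq L\,\omega(s)\,.
\end{equation*}
Then $\bar s\le e^{-L\omega(s)}$ by~\eqref{eq:omega}, and
\begin{equation}\label{eq:chord}
\big(\omega(p),\omega(s)\big)=\big(1-\tfrac1L\big)\big(\omega(q),0\big)+\tfrac1L\big(\omega(\bar p),\omega(\bar s)\big)\,.
\end{equation}
For every $P$ with $A^n$ uniform, and with $\lambda$ as in~\eqref{eq:lambda},
\begin{subequations}
\begin{align}
&\Dv_P(\BSC_p,\BSC_s)-\Dv_P(\BEC_q,\Id)\nonumber\\
&\qquad\le\Dv_P(\Gch_p,\Gch_s)-\Dv_P(\Gch_q,\Id)\label{eq:fin-a}\\
&\qquad\le\tfrac1L\big[\Dv_P(\Gch_{\bar p},\Gch_{\bar s})-\Dv_P(\Gch_q,\Id)\big]\label{eq:fin-b}\\
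&\qquad\le m\,(\bar s/\lambda)^{\alpha(\bar p,q_1)}\,,\label{eq:fin-c}
\end{align}
\end{subequations}
where
\begin{itemize}
\item \eqref{eq:fin-a} follows from Lemma~\ref{lem:compare}(a) and~(b);
\item \eqref{eq:fin-b} follows from~\eqref{eq:jointconvex}, \eqref{eq:chord}, and $\omega(1)=0$; and,
\item \eqref{eq:fin-c} follows from Proposition~\ref{prop:fourier} and $L>1$.
\end{itemize}
By Lemma~\ref{lem:reduce},
\begin{equation*}
\ln\frac1\Delta\ge\alpha(\bar p,q_1)\big[L\,\omega(s)+\ln\lambda\big]-\ln\eta\,.
\end{equation*}
As $\delta\downarrow0$, the number $\lambda$ has a positive limit, and $\delta L$ tends to $[\omega(p)-\omega(\bar p)]/|\omega'(p)|$. Hence
\begin{equation*}
\liminf_{\delta\downarrow0}\ \delta\ln\frac1\Delta\ge\omega(s)\,\frac{\ln(1/q_1)}{\ln(\bar p/q_1)}\cdot\frac{\omega(p)-\omega(\bar p)}{|\omega'(p)|}\,.
\end{equation*}
Let $q_1\uparrow p$ and then $\bar p\downarrow p$. The r.h.s.\ tends to $\omega(s)\,p\ln(1/p)$, which proves~\eqref{eq:main-conv} and Theorem~\ref{th:main}.\hfill\IEEEQED

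\section{Summary and Concluding Remarks}\label{sec:summary}

For the BEC/BSC model with $0<\epsilon,\zeta<\frac12$ and $\eta\ge1$, the less-noisy condition of~\cite{bassi} marks exactly the point at which the one-layer formula stops being the capacity. The departure has size $e^{-\Theta(1/\delta)}$, so it is easy to miss numerically. For $\eta=1$, every fixed-length extension of the best known inner bound misses its onset. Throughout the more capable region beyond the boundary, noisy parities attain the optimal exponent of the excess as Eve's channel becomes very noisy.

We have not found the exact capacity in this region. We expect~\eqref{eq:main-ach} to hold with equality for every $s$, but we have proved this only asymptotically, in the sense of Remark~\ref{rk:gap}. The loss arises because Theorem~\ref{th:convex} gives convexity in $r-1-\ln r$ rather than in $-\ln r$. The smallest erasure probability at which the sources become useless also remains unknown.

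\appendices

\section{Proof of Theorem~\ref{th:convex}}\label{app:convex}

Write $r_i=e^{-2t_i}$. Let $f$ be the density of $\mu_r$ with respect to $\gamma$, let $u=\ln f$, and let $F(t)=\int fu\,d\gamma=D(\mu_r\|\gamma)$. The function $f$ is obtained from the density of $G$ by running the Ornstein--Uhlenbeck semigroup for time $t_i$ in coordinate $i$. It is thus uniformly bounded, and it depends continuously on $t\in[0,\infty)^k$ in $L^1(\gamma)$. Hence $F$ is continuous, and it suffices to prove convexity where all $t_i>0$.

Subscripts on $u$ denote derivatives in the space variable $y$, and $\bE$ denotes expectation under $\mu_r$. With $\xi_i=(y_i-\sqrt{r_i}G_i)/\sqrt{1-r_i}$, we have
\begin{equation}\label{eq:density}
f(y)=\frac{e^{|y|^2/2}\,\Phi(y)}{\prod_i\sqrt{1-r_i}}\,,\qquad\Phi(y)\triangleq\bE_G\,e^{-|\xi|^2/2}\,.
\end{equation}

We first check regularity. For $t$ in a compact subset of $(0,\infty)^k$, there are $c,c'>0$ with $ce^{-c'|y|^2}\le\Phi(y)\le1$. The derivatives of $\ln\Phi$ in $y$ are polynomials in the moments of $\xi$ under the law of $G$ tilted by $e^{-|\xi|^2/2}$. Under that law, $e^{|\xi|^2/2}$ has mean $1/\Phi(y)$, so these moments grow at most polynomially in $|y|$. The same is then true of $u$ and its derivatives. As $f$ is bounded, the differentiations and integrations by parts below are justified.

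Let $\mathcal L_i=\partial_i^2-y_i\partial_i$. Then $\partial_{t_i}f=\mathcal L_if$, and $\int f_1\mathcal L_if_2\,d\gamma=-\int\partial_if_1\,\partial_if_2\,d\gamma$ for any two of the functions involved. It follows that
\begin{equation*}
\partial_{t_i}F=-\bE u_i^2\,.
\end{equation*}
From $\partial_{t_j}u=\mathcal L_ju+u_j^2$, we get
\begin{equation*}
\partial_{t_j}u_i=\mathcal L_ju_i-\mathbf 1_{\{i=j\}}u_i+2u_ju_{ij}\,.
\end{equation*}
Integration by parts gives
\begin{align*}
\int(\mathcal L_jf)\,u_i^2\,d\gamma&=-2\,\bE[u_iu_ju_{ij}]\,,\\
2\int fu_i\,\mathcal L_ju_i\,d\gamma&=-2\,\bE u_{ij}^2-2\,\bE[u_iu_ju_{ij}]\,.
\end{align*}
The cubic terms in $\partial_{t_j}\bE u_i^2$ therefore cancel, and
\begin{equation}\label{eq:hessian}
\partial_{t_i}\partial_{t_j}F=2\,\bE u_{ij}^2+2\cdot\mathbf 1_{\{i=j\}}\bE u_i^2\,.
\end{equation}

The entries of this matrix are nonnegative, but we need a lower bound on its quadratic form. The Lebesgue density of $\mu_r$ is proportional to $e^\psi$, where $\psi=u-|y|^2/2$. For a vector field $V$, set $\operatorname{div}_\psi V=\sum_i(\partial_iV_i+V_i\,\partial_i\psi)$. Two integrations by parts give the integrated Bochner identity
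\begin{align*}
0\le\bE(\operatorname{div}_\psi V)^2&=-\bE\big[V\cdot\nabla\operatorname{div}_\psi V\big]\\
&=\sum_{i,j}\bE\big[\partial_jV_i\,\partial_iV_j-V_iV_j\,\partial_i\partial_j\psi\big]\,.
\end{align*}
Fix $v\in\bR^k$ and choose the components $V_i=v_iu_i$. Then
\begin{equation}\label{eq:bochner}
\sum_{i,j}v_iv_j\,\bE u_{ij}^2+\sum_iv_i^2\,\bE u_i^2\ge\sum_{i,j}\bE\big[u_{ij}V_iV_j\big]\,.
\end{equation}
By~\eqref{eq:density}, the function $u(y)+\sum_i\frac{r_iy_i^2}{2(1-r_i)}$ is the logarithm of a mixture of exponentials of affine functions of $y$. It is therefore convex, that is, $\nabla^2u\succeq-\operatorname{diag}\big(r_i/(1-r_i)\big)$. Combining this with~\eqref{eq:hessian} and~\eqref{eq:bochner},
\begin{equation}\label{eq:semiconvex}
\sum_{i,j}v_iv_j\,\partial_{t_i}\partial_{t_j}F\ge\sum_iv_i^2\,\frac{2r_i}{1-r_i}\,\partial_{t_i}F\,.
\end{equation}

Finally, $w_i=e^{-2t_i}-1+2t_i$ has derivatives $w_i'=2(1-r_i)>0$ and $w_i''=4r_i$. Writing $F(t)=\tilde F(w)$, the chain rule gives
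\begin{equation*}
\partial_{t_i}\partial_{t_j}F=w_i'w_j'\,\partial_{w_i}\partial_{w_j}\tilde F+\mathbf 1_{\{i=j\}}\frac{2r_i}{1-r_i}\,\partial_{t_i}F\,.
\end{equation*}
Thus~\eqref{eq:semiconvex} says exactly that the Hessian of $\tilde F$ is positive semidefinite.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:useless}}\label{app:useless}

A wiretap code that ignores the sources achieves $\eta h(\zeta)$~\cite{wyner}. For the converse, let $T=(K,X^m)$. An achievable rate $R$ satisfies
\begin{align*}
nR-o(n)&\le H(K|E^nZ^m)-H(K|B^nX^m)\\
&\le H(T|E^nZ^m)-H(T|B^nX^m)\\
&=I(T;B^nX^m)-I(T;E^nZ^m)\,.
\end{align*}
The two terms obey
\begin{align*}
I(T;B^nX^m)&\le I(T;B^n)+m\ln2-\Dv(X^m)\,,\\
I(T;E^nZ^m)&=I(T;E^n)+m[\ln2-h(\zeta)]-\Dv(Z^m|E^n)\,.
\end{align*}
By Lemma~\ref{lem:compare}(c),
\begin{equation*}
\Dv(Z^m|E^n)\le s\,\Dv(X^m|E^n)\le\Dv(X^m)+s\,I(T;E^n)\,.
\end{equation*}
Therefore
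\begin{equation}\label{eq:useless}
nR-o(n)\le m\,h(\zeta)+I(T;B^n)-(1-s)\,I(T;E^n)\,.
\end{equation}

Let $q_*=1-\beta_1=\phi(\sqrt p)/\ln2$. By~\eqref{eq:phi}, the ratio $\phi(\sqrt p\,x)/\phi(x)$ is an average of the decreasing sequence $p^j$. Its weights increase with $x$ in the likelihood ratio order, so the ratio is smallest at $x=1$. Hence $\BEC_{q_*}\sqsubseteq\BSC_p$, a comparison that also appears in~\cite{nair}.

Let $\bar B^n=\BEC_{q_*}(A^n)$. Since $q\le q_*$, we may generate $B^n$ from $\bar B^n$ by further erasures. As $A^n$ is uniform,
\begin{align*}
I(T;B^n)&=\sum\nolimits_i\Dv(B_i|B^{i-1}T)\le\sum\nolimits_i\Dv(B_i|\bar B^{i-1}T)\\
&=\frac q{q_*}\sum\nolimits_i\Dv(\bar B_i|\bar B^{i-1}T)=\frac q{q_*}\,\Dv(\bar B^n|T)\\
&\le\frac q{q_*}\,\Dv(E^n|T)=\frac q{q_*}\,I(T;E^n)\,,
\end{align*}
where the last inequality is Lemma~\ref{lem:compare}(a). The hypothesis is $q/q_*\le1-s$, so~\eqref{eq:useless} gives $R\le\eta h(\zeta)$.\hfill\IEEEQED

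\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}

Let $c=\sqrt{x/y}$. If $|z|\le1$ and $|\sqrt x\,z+e|\le1$, then
\begin{equation}\label{eq:scalar}
\phi(\sqrt x\,z+e)\le\phi(\sqrt y\,z)+\frac{e^2\ln2}{(1-c)^2}\,.
\end{equation}
For $|e|>1-c$, this holds because $\phi\le\ln2$. Otherwise, write the argument as $c\cdot\sqrt y\,z+(1-c)\cdot\frac e{1-c}$, and use convexity and~\eqref{eq:phibounds}.

Let $O^k=\BSC_y(S^k)$, with noise independent of $(T,S^k,\tilde S^k)$. Put $T_i=(T,\tilde S^{i-1},O_{i+1}^k)$. Replacing $O_i$ by $\tilde S_i$ in one coordinate at a time gives
\begin{equation}\label{eq:telescope}
\Dv(\tilde S^k|T)-\Dv(O^k|T)=\sum_{i=1}^k\big[\Dv(\tilde S_i|T_i)-\Dv(O_i|T_i)\big]\,.
\end{equation}
Define
\begin{equation*}
z_i\triangleq\bE[S_i|T_i]\,,\qquad e_i\triangleq\bE[\tilde S_i|T,S^k,\tilde S^{i-1}]-\sqrt x\,S_i\,.
\end{equation*}
Given $T_i$, the bit $O_i$ has mean $\sqrt y\,z_i$. Since $O^k$ is independent of $\tilde S_i$ given $(T,S^k,\tilde S^{i-1})$, the bit $\tilde S_i$ has mean $\sqrt x\,z_i+\bE[e_i|T_i]$. By~\eqref{eq:scalar} and Jensen's inequality, the $i$th term of~\eqref{eq:telescope} is at most $\bE[e_i^2]\ln2/(1-c)^2$. Pinsker's inequality gives
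\begin{equation*}
\bE e_i^2\le2\,\bE\,D\big(P_{\tilde S_i|TS^k\tilde S^{i-1}}\,\big\|\,\BSC_x(\cdot|S_i)\big)\,.
\end{equation*}
By the chain rule, these upper bounds add up to $2J$, which proves the lemma.\hfill\IEEEQED

\end{document}
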